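# IDENTIFYING MULTIOME REPRESENTATIONS WITH ONE PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cells from different donors can be compared only if their representations use the same coordinates. The identification theorem for MINUET (Anonymous, 2027) provides such a guarantee. It shows that two losses bound, from above and below, the distance between a representation and a target that is fixed up to one shift per connected set of donors. The original proof compares donors pair by pair and obtains its inequalities by separate computations. We give a simpler proof of the full theorem, based on the observation that the within-group variance of donor means is the squared length of an orthogonal projection. Five steps of the original argument reduce to the fact that a projection does not increase length, and the pairwise comparison reduces to linearity. The same projection improves both constants in the equivalence between loss and distance to their best possible values.

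## 1 INTRODUCTION

Population studies classify each cell in two ways: by its donor, and by a biological covariate such as disease status or brain region. MINUET (Anonymous, 2027) uses both. A linear head, common to all donors, constrains how the representation varies inside each donor. A penalty constrains how donor means differ inside each covariate group. The main theorem of that paper (Theorem 3.1, stated precisely as Theorem A.1) shows that these constraints identify the representation, with a stability governed by the spectral gap of a graph on the donors. How much of the proof has to take place on this graph?

In the original proof, most of it does. The variance of donor means is rewritten as a sum over pairs of donors. A two-sided Poincaré inequality and a bound on the Laplacian spectrum are derived from the edge weights. Four families of pairwise differences are then compared in an auxiliary norm indexed by a group and two donors. The case of zero loss and the explicit constants each need a further argument.

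We instead apply one orthogonal projection to the error of the representation. The graph appears only in a short lemma, which we prove from the definitions. This gives every assertion of the original theorem under the same hypotheses, with a better lower constant (Theorem A.1). A separate refinement, which the proof of the theorem does not need, improves the upper constant and shows that both constants are optimal (Proposition A.1).

## 2 RELATED WORK

**Identification across donors.** The setting and the theorem are due to Anonymous (2027), whose proof is the only earlier one we know. We keep its split of the error into within-donor and between-donor parts and its formula for the prediction residual. Both proofs also use the standard variational description of a spectral gap (Chung, 1997, Ch. 1). We replace the steps that connect these ingredients, and we assume none of that paper's results.

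**Projections and two-way layouts.** Describing factors by orthogonal projections is classical in the analysis of variance (James & Wilkinson, 1971; Tjur, 1984). If donors are read as treatments and groups as blocks, the donor graph is a weighted version of the concurrence graph of a block design (Bailey & Cameron, 2011). Jochmans & Weidner (2019, Sec. 2.3) show that projecting out one factor of a two-way regression is equivalent to weighted pairwise differencing, and they obtain the same Laplacian up to scale. Lemma A.1(b) is this known identity. We use a projection that also acts on variation inside a donor, so that it covers every term of the theorem.

**Distance to an intersection.** The distance to the intersection of two subspaces is controlled by the distances to each and by their Friedrichs angle $\varphi$ (Kassabov, 2011, Lemma 3.24). The form closest to ours is $\operatorname{dist}(x,V\cap W)\sin\varphi\le \operatorname{dist}(x,V)+\operatorname{dist}(x,W)$ (Güntürk & Thao, 2019, Prop. 2.2). The inequality behind Proposition A.1 is an instance of it, where $V$ consists of the functions of the donor and $W$ is the kernel of our projection. We prove that instance directly.

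## 3 FROM PAIRS OF DONORS TO ONE PROJECTION

A random cell has donor $D$, covariate group $C$, representation $Z$ and target $S$. The head $P$ has pseudoinverse $A$ and prediction loss $\varepsilon^2$. Donors that share a group are adjacent in the donor graph, which has spectral gap $\lambda_\pi$. The set $\mathcal Z$ contains the representations that differ from $AS$ by one shift per connected component. We measure random vectors by $\|U\|^2=\mathbb E|U|^2$. This section explains the argument, and Section A contains the definitions and complete proofs.

**The variance of donor means is a squared projection.** Let $B_U$ be the within-group variance of the donor means of $U$. By definition,

$$B_U=\|QU\|^2,\qquad QU=\mathbb E[U\mid D,C]-\mathbb E[U\mid C]. \tag{1}$$

The two conditional expectations project onto nested subspaces, so $Q$ is an orthogonal projection. In particular, $\|QU\|\le\|U\|$.

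**Projecting the error compares all donors at once.** After the best shifts are removed, the error $Z-AS$ is an orthogonal sum of a within-donor part $\Delta_w$ and a between-donor part $\Delta_b$. The prediction loss measures $\Delta_w$. The projection annihilates the shifts, so

$$QZ=AQS+Q\Delta_w+Q\Delta_b. \tag{2}$$

It also retains at least a fraction $\lambda_\pi$ of the squared length of $\Delta_b$. Taking norms in Equation (2) therefore bounds $\Delta_b$ from both sides.

**Theorem 3.1** (Identification with optimal constants, informal)**.** *Suppose that $B_S=0$, and let $\sigma_{\max}$ and $\kappa$ be the operator norms of $P$ and $A$. Then $0<\lambda_\pi\le1$ and*

$$\frac{\varepsilon^2+B_Z}{1+\sigma_{\max}^2}\;\le\;\operatorname{dist}^2(Z,\mathcal Z)\;\le\;(1+\kappa^2)\,\frac{\varepsilon^2+B_Z}{\lambda_\pi}. \tag{3}$$

*For every $P$, both constants are the best possible among those that depend on $P$ alone.*

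Theorem A.1 treats arbitrary $B_S$ and contains the whole original statement. Proposition A.1 supplies the upper constant in Equation (3) and the optimality claim.

**One inequality replaces five arguments.** Equation (2) removes the need for pairwise differences of conditional means and for the auxiliary norm. Table 1 lists five further steps that no longer need arguments of their own.

Table 1: **Steps that reduce to $\|QU\|\le\|U\|$.**

| Claim | Argument in Anonymous (2027) | Choice of $U$ |
|---|---|---|
| $\lambda_\pi\le 1$ | Entries of the Laplacian and a sum-of-squares formula | A function of $D$ |
| Graph energy is at most $\lVert\Delta_b\rVert^2$ | Two weighted-mean identities in each group | $\Delta_b$ |
| $B_{\Delta_w}\le\lVert\Delta_w\rVert^2$ | A weighted-mean identity and conditional Jensen | $\Delta_w$ |
| Explicit lower constant when $B_S=0$ | Solving the truncated lower bound for $B_Z$ | $\Delta_w+\Delta_b$ |
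| $B_Z=0$ on $\mathcal Z$ when $B_S=0$ | A further computation over pairs of donors | $\Delta_w+\Delta_b$ |

## 4 DISCUSSION

The identification theorem rests on an orthogonal split, a projection and one eigenvalue inequality. The eigenvalue inequality cannot be avoided, because it is the special case of the theorem in which $P=I$, $S=0$ and $Z$ depends only on the donor. The remaining estimates hold because $Q$ is a linear contraction.

The projection also shows which errors are extreme. In the two-donor examples of Section A.2, the losses respond most strongly to an interaction between donor and group, since both losses detect it in full. They respond weakly to a sum of a donor effect and a group effect when donor and group are nearly confounded, since each loss then sees only a small remainder.

## AI USE STATEMENT

An AI model produced the proofs and the text of this paper. The proofs have not been checked with a proof assistant.

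## A PROOFS

The variables $D$ and $C$ take finitely many values, each with positive probability. The vectors $Z\in\mathbb R^k$ and $S\in\mathbb R^m$ have finite second moments. We write $|\cdot|$ for the Euclidean norm, set $\|U\|^2=\mathbb E|U|^2$ and $[t]_+=\max\{t,0\}$, and identify random vectors that agree almost surely. We use two textbook facts: a real symmetric matrix has an orthonormal eigenbasis, and $\mathbb E[\,\cdot\mid Y]$ is the orthogonal projection, for $\|\cdot\|$, onto the functions of $Y$.

### A.1 IDENTIFICATION BY ONE PROJECTION

The definitions are those of Anonymous (2027). Let $\pi_d=\Pr(D=d)$, $q_c=\Pr(C=c)$ and $p_{d|c}=\Pr(D=d\mid C=c)$.

**Prediction loss.** The matrix $P\in\mathbb R^{m\times k}$ has rank $k$ and extreme singular values $0<\sigma_{\min}\le\sigma_{\max}$. Its pseudoinverse $A$ has operator norm $\kappa=1/\sigma_{\min}$, and $PA$ projects orthogonally onto the range of $P$. Set

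$$T=S-\mathbb E[S\mid D],\qquad R=P\big(Z-\mathbb E[Z\mid D]\big)-T,\qquad \varepsilon^2=\|R\|^2-\|(I-PA)T\|^2 .$$

**Variance of donor means.** For a square-integrable random vector $U$, summing over pairs with $p_{d|c}>0$, set

$$B_U=\sum_{c,d}q_c\,p_{d|c}\,\big|\mathbb E[U\mid D=d,C=c]-\mathbb E[U\mid C=c]\big|^2 .$$

Thus $B_U=\|QU\|^2$, with $Q$ as in Equation (1). The map $Q$ is linear and commutes with multiplication by a constant matrix.

**Donor graph.** The edge weights, and the energy of a family $x=(x_d)$ of scalars or vectors, are

$$w_{dd'}=\sum_c q_c\,p_{d|c}\,p_{d'|c},\qquad \mathcal E(x)=\sum_{d<d'}w_{dd'}\,|x_d-x_{d'}|^2 .$$

Distinct donors are adjacent when $w_{dd'}>0$. Let $L$ be the symmetric matrix with $x^\top Lx=\mathcal E(x)$ for scalar families, and let $\Pi=\operatorname{diag}(\pi_d)$. The gap $\lambda_\pi$ is the least positive eigenvalue of $N=\Pi^{-1/2}L\Pi^{-1/2}$. Statements involving $\lambda_\pi$ assume that the graph has an edge.

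**Identified set.** Let $g(d)$ be the connected component of donor $d$, and let $G=g(D)$. With $v$ ranging over all choices of one vector in $\mathbb R^k$ per component,

$$\mathcal Z=\{AS+v_G\},\qquad \delta=\operatorname{dist}(Z,\mathcal Z)=\min_v\|Z-AS-v_G\| .$$

**Lemma A.1** (The projection $Q$)**.** *For every square-integrable $U$ and every family $x=(x_d)$:*

*(a) $\|QU\|\le\|U\|$.*

*(b) $\|Qx_D\|^2=\mathcal E(x)$. In particular, $Q$ annihilates every function of $G$.*

*(c) $\lambda_\pi\le1$, and if $\mathbb E[x_D\mid G]=0$, then $\lambda_\pi\|x_D\|^2\le\|Qx_D\|^2$.*

*Proof.* (a) Every function of $C$ is a function of $(D,C)$. Hence $Q$ is the difference of the orthogonal projections onto two nested subspaces, and is itself an orthogonal projection.

(b) We have $Qx_D=x_D-\mathbb E[x_D\mid C]$. A variance is half the mean squared difference of two independent draws, so

$$\|Qx_D\|^2=\sum_c q_c\cdot\frac12\sum_{d,d'}p_{d|c}\,p_{d'|c}\,|x_d-x_{d'}|^2=\mathcal E(x).$$

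This vanishes exactly when $x$ is constant on each component.

(c) Squared norms add over coordinates, so we may take $x$ scalar. For $y=\Pi^{1/2}x$, we have $|y|^2=\|x_D\|^2$ and, by (b), $y^\top Ny=\|Qx_D\|^2$. By (a), the eigenvalues of $N$ lie in $[0,1]$. By (b), its kernel consists of the vectors $\Pi^{1/2}z$ for which $z_D$ is a function of $G$. If $\mathbb E[x_D\mid G]=0$, then $y^\top\Pi^{1/2}z=\mathbb E[x_Dz_D]=0$ for all such $z$. So $y$ is a combination of eigenvectors with eigenvalues at least $\lambda_\pi$, and $y^\top Ny\ge\lambda_\pi|y|^2$. $\square$

**Theorem A.1** (Two-sided identification)**.** *Let $\Delta=Z-AS$, $b_d=\mathbb E[\Delta\mid D=d]$ and $\Delta_w=\Delta-b_D$. Let $\bar b_j=\mathbb E[\Delta\mid G=j]$, the $\pi$-weighted mean of the $b_d$ over component $j$. Then*

$$\delta^2=\|\Delta_w\|^2+\sum_d\pi_d\,|b_d-\bar b_{g(d)}|^2, \tag{4}$$

$$\varepsilon^2=\|P\Delta_w\|^2,\qquad \varepsilon^2/\sigma_{\max}^2\le\|\Delta_w\|^2\le\kappa^2\varepsilon^2 . \tag{5}$$

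*With $\eta=\kappa(\sqrt{B_S}+\varepsilon)$,*

$$\big[\sqrt{B_Z}-\eta\big]_+\le\sqrt{\mathcal E(b)}\le\sqrt{B_Z}+\eta, \tag{6}$$

$$\frac{\varepsilon^2}{\sigma_{\max}^2}+\big[\sqrt{B_Z}-\eta\big]_+^2\;\le\;\delta^2\;\le\;\kappa^2\varepsilon^2+\frac{\big(\sqrt{B_Z}+\eta\big)^2}{\lambda_\pi}. \tag{7}$$

*If $B_S=0$, then*

$$\frac{\varepsilon^2+B_Z}{1+\sigma_{\max}^2}\;\le\;\delta^2\;\le\;\frac{\max\{2,3\kappa^2\}}{\lambda_\pi}\,(\varepsilon^2+B_Z), \tag{8}$$

*and $Z\in\mathcal Z$ exactly when $\varepsilon=B_Z=0$. For a graph without edges, the upper bounds in Equations (7) and (8) are replaced by $\kappa^2\varepsilon^2$.*

Equations (4)–(8) are Equations (12)–(16) of Anonymous (2027), with one strengthening. The denominator on the left of Equation (8) replaces the larger $\sigma_{\max}^2+(1+\kappa\sigma_{\max})^2$.

*Proof. Split.* Put $\Delta_b=b_D-\bar b_G=\mathbb E[\Delta\mid D]-\mathbb E[\Delta\mid G]$, so that

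$$Z=AS+\Delta_w+\Delta_b+\bar b_G. \tag{9}$$

The function of $G$ closest to $\Delta$ is $\bar b_G$, and $\Delta_w$ is orthogonal to every function of $D$. Therefore

$$\delta^2=\|\Delta_w+\Delta_b\|^2=\|\Delta_w\|^2+\|\Delta_b\|^2,$$

which is Equation (4). Centering Equation (9) within donors gives $Z-\mathbb E[Z\mid D]=AT+\Delta_w$, so $R=P\Delta_w-(I-PA)T$. The first term lies in the range of $P$ and the second is orthogonal to that range. Hence $\varepsilon^2=\|P\Delta_w\|^2$, and the bounds $\sigma_{\min}|u|\le|Pu|\le\sigma_{\max}|u|$ give Equation (5).

*Project.* By Lemma A.1(b), $Q\bar b_G=0$ and $\|Q\Delta_b\|^2=\|Qb_D\|^2=\mathcal E(b)$. Applying $Q$ to Equation (9) gives $QZ-Q\Delta_b=AQS+Q\Delta_w$. By the triangle inequality, Lemma A.1(a) and Equation (5),

$$\Big|\sqrt{B_Z}-\sqrt{\mathcal E(b)}\Big|\;\le\;\|AQS+Q\Delta_w\|\;\le\;\kappa\sqrt{B_S}+\|\Delta_w\|\;\le\;\eta,$$

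which is Equation (6). Since $\Delta_b$ is a function of $D$ with $\mathbb E[\Delta_b\mid G]=0$, Lemma A.1(a) and (c) give

$$\mathcal E(b)\le\|\Delta_b\|^2\le\mathcal E(b)/\lambda_\pi .$$

Adding the bounds of Equation (5) and inserting Equation (6) yields Equation (7). If there are no edges, each component is one donor, so $\Delta_b=0$ and $\delta^2\le\kappa^2\varepsilon^2$.

*The case $B_S=0$.* Now $QZ=Q(\Delta_w+\Delta_b)$, so $B_Z\le\delta^2$ by Lemma A.1(a). Adding $\varepsilon^2\le\sigma_{\max}^2\delta^2$ gives the left side of Equation (8). Since $\lambda_\pi\le1$ and $(\sqrt{B_Z}+\kappa\varepsilon)^2\le2B_Z+2\kappa^2\varepsilon^2$, Equation (7) gives $\lambda_\pi\delta^2\le3\kappa^2\varepsilon^2+2B_Z$, and the right side follows. The two bounds show that $\delta=0$ exactly when $\varepsilon=B_Z=0$. $\square$

### A.2 OPTIMAL CONSTANTS

The proof above compares $\Delta_b$ with $\Delta_w+\Delta_b$. Comparing it with the nearest multiple of that vector removes the first term from the upper bound in Equation (7).

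**Proposition A.1** (Optimal constants)**.** *If the donor graph has an edge, then*

$$\delta^2\le\big(\sqrt{B_Z}+\eta\big)^2/\lambda_\pi . \tag{10}$$

*In particular, Equation (3) holds when $B_S=0$. For every $P$, neither $1+\sigma_{\max}^2$ nor $1+\kappa^2$ in Equation (3) can be replaced by a smaller number that depends only on $P$.*

*Proof. The bound.* If $\Delta_b=0$, then $\delta\le\kappa\varepsilon\le\eta$, and Equation (10) follows from $\lambda_\pi\le1$. Otherwise let $X=\Delta_w+\Delta_b$ and $s=\|\Delta_b\|/\delta\in(0,1]$, so that $\|\Delta_w\|^2=(1-s^2)\delta^2$. By orthogonality,

$$\|\Delta_b-s^2X\|^2=(1-s^2)^2s^2\delta^2+s^4(1-s^2)\delta^2=s^2\|\Delta_w\|^2 .$$

Lemma A.1(c) and (a) then give

$$\sqrt{\lambda_\pi}\,s\,\delta\;\le\;\|Q\Delta_b\|\;\le\;s^2\|QX\|+s\|\Delta_w\| .$$

Divide by $s$, and use $s\le1$, $QX=QZ-AQS$ and $\|\Delta_w\|\le\kappa\varepsilon$. This proves Equation (10). When $B_S=0$, Cauchy–Schwarz gives $(\sqrt{B_Z}+\kappa\varepsilon)^2\le(1+\kappa^2)(\varepsilon^2+B_Z)$, and hence the right side of Equation (3). The left side is part of Equation (8).

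*Two donors and two groups.* Let $S=0$, and let $D$ and $C$ be uniform on $\{-1,1\}$ with $\mathbb E[DC]=\rho\in[0,1)$. Then $\mathbb E[D\mid C]=\rho C$, $\mathbb E[C\mid D]=\rho D$, and the graph is connected. Every scalar function of the donor with mean zero is a multiple of $D$, so $\lambda_\pi=\|QD\|^2=\|D-\rho C\|^2=1-\rho^2$.

*Lower constant.* Take $\rho=0$ and $Z=DC\,u$, where $|u|=1$ and $|Pu|=\sigma_{\max}$. Then $\Delta_w=QZ=Z$, so $\delta^2=B_Z=1$ and $\varepsilon^2=\sigma_{\max}^2$. The left inequality of Equation (3) is an equality.

*Upper constant.* Take $Z=(D+\kappa^2C)\,u$, where $|u|=1$ and $|Pu|=1/\kappa$. Then $QZ=(D-\rho C)\,u$ and $\Delta_w=\kappa^2(C-\rho D)\,u$, so

$$B_Z=\lambda_\pi,\qquad \varepsilon^2=\kappa^2\lambda_\pi,\qquad \delta^2=1+2\rho\kappa^2+\kappa^4 .$$

Consequently,

$$\frac{\lambda_\pi\,\delta^2}{\varepsilon^2+B_Z}=\frac{1+2\rho\kappa^2+\kappa^4}{1+\kappa^2}\;\longrightarrow\;1+\kappa^2\qquad\text{as }\rho\to1. \qquad\square$$
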